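# Sharp Instance-Wise Error Bounds for Polynomial Approximations of Continuous Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bampou and Kuhn enclose the optimal value of a continuous linear program between two bounds, obtained by restricting the primal and dual policies to polynomials of degree $\theta$. We study how tight these bounds are on each individual instance with constant matrices and polynomial data that satisfies their Slater-type conditions. To every such instance we attach a number $S_P\ge0$, defined through a weighted sum over the switching times of its optimal solutions. We prove that the primal error lies between $\frac{\pi^2}{6}S_P\theta^{-2}$ and $\frac{\pi^2}{3}S_P\theta^{-2}$, up to $o(\theta^{-2})$, and we prove the analogous result for the dual error. No regularity of the optimal policies is assumed, and both constants are attained. Consequently, if the primal and dual optimal solutions are unique and the gap between the bounds is not $o(\theta^{-2})$, then the optimal value lies asymptotically in the middle third of the computed interval. Without uniqueness this conclusion can fail.

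**Key words.** Continuous linear programming, polynomial decision rules, lower bounds, extremal functions

## 1 Introduction

This paper concerns the dual pair of continuous linear programs

$$
\begin{array}{lll}
\text{CLP:}&\text{minimize }\displaystyle\int_0^1 c(t)^\top x(t)\,dt&\text{subject to } Gx(t)+\displaystyle\int_0^t Hx(s)\,ds\ge b(t),\quad x(t)\ge0\ \text{ a.e.,}\\[3mm]
\text{CLP}^*\text{:}&\text{maximize }\displaystyle\int_0^1 b(t)^\top y(t)\,dt&\text{subject to } G^\top y(t)+\displaystyle\int_t^1 H^\top y(s)\,ds\le c(t),\quad y(t)\ge0\ \text{ a.e.,}
\end{array}
$$

whose policies $x$ and $y$ are bounded measurable functions. Bampou and Kuhn [3] showed that the restrictions $\mathrm{CLP}_\theta$ and $\mathrm{CLP}^*_\theta$ to polynomials of degree at most $\theta$ are tractable semidefinite programs. Under Slater-type conditions they proved that the errors

$$\Delta_\theta=\inf \mathrm{CLP}_\theta-\mathrm{opt},\qquad \Delta^*_\theta=\mathrm{opt}-\sup\mathrm{CLP}^*_\theta$$

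tend to zero, where opt is the common optimal value of CLP and CLP\*. They proposed the computable gap $\Delta_\theta+\Delta^*_\theta$ as an estimate of the unknown loss $\Delta_\theta$. We ask how small each error can be on a given instance, and by how much the gap overstates the loss.

Ahmadi and El Khadir [1] extended the convergence theorem to time-varying semidefinite programs. For time discretizations of separated problems and their measure-valued extensions, gap estimates were obtained by Pullan [11] and by Shindin and Weiss [12]. Errors of order $\theta^{-2}$ are familiar from other sum-of-squares hierarchies [4, 6]. Sharp constants are known in scalar approximation problems, such as the one-sided approximation of steps and truncated powers; see [9, 10, 13]. We know of no earlier result that determines the leading error term of a general instance of CLP up to an absolute factor. The smallest nontrivial instance already displays the two relevant constants.

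**Example 1.1.** *Minimize $\int_0^1x\,dt$ subject to $x(t)\ge t-\frac12$ and $x(t)\ge0$. The dual maximizes $\int_0^1(t-\frac12)y\,dt$ subject to $0\le y(t)\le1$. At $t=\frac12$ the primal solution has a kink and the dual solution has a jump. In Section 7 we show that*

$$\Delta_\theta\sim\frac{\pi^2}{6}\cdot\frac1{4\theta^2},\qquad \Delta^*_\theta\sim\frac{\pi^2}{3}\cdot\frac1{4\theta^2}.$$

Our main theorem says that the kink and the jump are the two extreme cases. The difficulty is that the optimal policies of a non-separated problem are in general only known to be measurable. We therefore first identify their switching times through a monotonicity formula. Near each such time we then reduce the problem, whatever its dimension, to one scalar equation between four nonnegative measures.

For constant matrices and polynomial data satisfying the conditions of [3], our contributions are the following.

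- We show that every optimal pair determines a nondecreasing pure jump function. Its weighted jumps define two invariants $S_P$ and $S_D$ of the instance.
- We prove that every feasible polynomial policy of degree $\theta$ loses at least $(\frac{\pi^2}6S_P-o(1))\theta^{-2}$, and that the best one loses at most $(\frac{\pi^2}3S_P+o(1))\theta^{-2}$. The same holds for the dual with $S_D$. Neither constant can be improved.
- If both optimal solutions are unique and have a switching time, we deduce that the loss is asymptotically between one third and two thirds of the gap. Every fraction in this range occurs.

Section 2 states the main theorem, and Section 3 introduces the switching times. Section 4 constructs two kinds of near-optimal sequences, which Section 5 analyzes near a switching time. Section 6 derives the error bounds and extends them to piecewise polynomial policies. Section 7 contains the examples.

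**Notation.** We write $a\cdot b$ for the inner product, $\mathbf 1$ for the vector of ones, $\tau_+=\max\{\tau,0\}$, and $\mathrm{pos}(A)=\{Av:v\ge0\}$. Constants $C$ and $O(\cdot)$ are independent of $\theta$, which is always taken large. The *spectrum* of a tempered distribution is the support of its Fourier transform, where $\hat g(\omega)=\int g(\tau)e^{-i\omega\tau}d\tau$. For polynomials $P$ of degree $O(\theta)$ on $[0,1]$ we use the Markov and Nikolskii inequalities [5]

$$\|P'\|_\infty\le C\theta^2\|P\|_\infty,\qquad \|P\|_\infty\le C\theta\|P\|_2,\qquad\|P\|_\infty\le C\theta^2\|P\|_1 .$$

## 2 Formal Problem Statement

Put $R=\mathrm{pos}(G,-I)$ and $Q=\mathrm{pos}(G^\top,I)$. Throughout the paper we impose the hypotheses of the convergence theorem in [3].

**(C1')** $b$ and $c$ are polynomials, and $G,H\in\mathbb R^{m\times n}$ are constant.

**(C2')** $b(t)$ lies in the interior of $R$ for all $t\in[0,1]$, and $\mathrm{pos}(-H)\subseteq R$.

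**(C3')** $c(t)$ lies in the interior of $Q$ for all $t\in[0,1]$, and $\mathrm{pos}(-H^\top)\subseteq Q$.

Under these conditions the optimal sets $\mathcal X$ of CLP and $\mathcal Y$ of CLP\* are nonempty and there is no duality gap [7], [3, Theorem 3.6]. Moreover, both problems have feasible polynomial policies [3, Theorems 4.4 and 4.5].

Define

$$r_x(t)=b(t)-H\int_0^tx,\qquad q_y(t)=c(t)-H^\top\int_t^1y,\qquad v[q,\eta]=(q-G^\top\eta,\ \eta).$$

For $x,y\ge0$, the paths $r_x$ and $q_y$ stay in the interiors of $R$ and $Q$. Feasibility means that the slack vectors $u_x=(x,Gx-r_x)$ and $v_y=v[q_y,y]$ are nonnegative. We have

$$v[q,\eta]\cdot(\xi,G\xi-r)=q\cdot\xi-\eta\cdot r,\qquad \int_0^1v_y\cdot u_x=\int_0^1c\cdot x-\int_0^1b\cdot y.\tag{2.1}$$

Let $w(t)=t(1-t)$. For $(x,y)\in\mathcal X\times\mathcal Y$ set

$$\Phi=b'\cdot y-c'\cdot x-y\cdot Hx,\qquad S(x,y)=\int_0^1\big[w\,(c''\cdot x-b''\cdot y)-w'\Phi\big]dt,\tag{2.2}$$

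and define

$$S_P=\inf_{x\in\mathcal X}\sup_{y\in\mathcal Y}S(x,y),\qquad S_D=\inf_{y\in\mathcal Y}\sup_{x\in\mathcal X}S(x,y).$$

**Theorem 2.1 (Error Bounds).** *If (C1')–(C3') hold, then $S_P,S_D\in[0,\infty)$ and*

$$\frac{\pi^2}6S_P\le\liminf_{\theta\to\infty}\theta^2\Delta_\theta\le\limsup_{\theta\to\infty}\theta^2\Delta_\theta\le\frac{\pi^2}3S_P .$$

*The same inequalities hold with $\Delta^*_\theta$ and $S_D$ in place of $\Delta_\theta$ and $S_P$.*

**Corollary 2.2 (Middle Third).** *Suppose that (C1')–(C3') hold and that $S_P=S_D$, as is the case if CLP and CLP\* have unique optimal solutions. Then either $\Delta_\theta+\Delta^*_\theta=o(\theta^{-2})$, or both errors have exact order $\theta^{-2}$ and*

$$\frac13\le\liminf_{\theta\to\infty}\frac{\Delta_\theta}{\Delta_\theta+\Delta^*_\theta}\le\limsup_{\theta\to\infty}\frac{\Delta_\theta}{\Delta_\theta+\Delta^*_\theta}\le\frac23 .$$

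*Proof.* By Theorem 2.1, the two alternatives correspond to $S_P=0$ and $S_P>0$. □

After the substitution $t\mapsto1-t$, CLP\* becomes an instance of CLP with data $(-G^\top,-H^\top,-c(1-\cdot),-b(1-\cdot))$ in place of $(G,H,b,c)$. This exchanges (C2') with (C3'), replaces $\Phi$ by $-\Phi(1-\cdot)$, and exchanges $S_P$ with $S_D$. It is therefore enough to bound $\Delta_\theta$ from below and $\Delta^*_\theta$ from above.

## 3 Switching Times

Fix $(x,y)\in\mathcal X\times\mathcal Y$ and drop the subscripts of $r,q,u,v$. Almost everywhere we have $u\cdot v=0$, $r'=b'-Hx$ and $q'=c'+H^\top y$.

The next theorem has a precursor in the structure theory of separated problems with affine data. There, a linear functional of the cumulative policy is concave and piecewise linear; see [2] and [12, Section 5].

**Theorem 3.1 (Pure Jumps).** *The function $\Psi(t)=\Phi(t)-\int_0^t(b''\cdot y-c''\cdot x)$ agrees a.e. with a bounded nondecreasing function that increases only by jumps. If these jumps occur at $t_j\in(0,1)$ and have sizes $\mu_j>0$, then*

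$$S(x,y)=\sum_j w(t_j)\mu_j.\tag{3.1}$$

We call the $t_j$ the *switching times* of $(x,y)$.

*Proof.* Write $f_\delta(t)=\delta^{-1}\int_t^{t+\delta}f$. Complementarity and (2.1) give

$$
\begin{aligned}
\frac{u(t)\cdot v(t+\delta)+u(t+\delta)\cdot v(t)}{\delta^2}
&=(b'_\delta-Hx_\delta)\cdot y_\delta'-(c'_\delta+H^\top y_\delta)\cdot x_\delta'\\
&=\big(b'_\delta\cdot y_\delta-c'_\delta\cdot x_\delta-y_\delta\cdot Hx_\delta\big)'-b''_\delta\cdot y_\delta+c''_\delta\cdot x_\delta .
\end{aligned}\tag{3.2}
$$

The left side is nonnegative. As $\delta\downarrow0$, the right side converges to the distributional derivative of $\Psi$. Thus $\Psi$ has a nondecreasing version, which we use from now on.

Discard a null set of times so that all pointwise relations and bounds hold. Partition the remaining times into finitely many sets $Z$ according to the support of $u(t)$. For each $Z$ there is a coordinate subspace $\mathcal U$ with $u(t)\in\mathcal U$ and $v(t)\in\mathcal U^\perp$ on $Z$. Define the subspaces

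$$R_Z=\{\varrho:(\xi,G\xi-\varrho)\in\mathcal U\text{ for some }\xi\},\qquad Q_Z=\{\kappa:v[\kappa,\eta]\in\mathcal U^\perp\text{ for some }\eta\}.$$

By (2.1), any such vectors satisfy $\kappa\cdot\xi=\eta\cdot\varrho$. This number depends on neither $\xi$ nor $\eta$, so it defines a bilinear form $\langle\kappa,\varrho\rangle$ on $Q_Z\times R_Z$. We have $q(t)\in Q_Z$ and $r(t)\in R_Z$ on $Z$. After removing the countably many isolated points of $Z$, we also have $q'(t)\in Q_Z$ and $r'(t)\in R_Z$.

For $s,t\in Z$, let $[f]=f(s)-f(t)$ and $\bar f=\frac12(f(s)+f(t))$. The discrete product rule yields

$$
\begin{aligned}
{[\Phi]}&=[b']\cdot\bar y-[c']\cdot\bar x+\overline{r'}\cdot[y]-\overline{q'}\cdot[x]\\
&=[b']\cdot\bar y-[c']\cdot\bar x+\langle[q],\overline{r'}\rangle-\langle\overline{q'},[r]\rangle .
\end{aligned}
$$

Hence $\Psi$ is Lipschitz on $Z$. By Lusin's theorem, for a.e. $t\in Z$ we can let $s\to t$ within $Z$ so that $x(s)\to x(t)$ and $y(s)\to y(t)$. After division by $s-t$, the last two terms cancel in the limit. Thus $\Psi'=0$ a.e.

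Let $\mathcal C$ be the set of continuity points of $\Psi$. The closures of the sets $Z$ cover $[0,1]$, and $\Psi$ is Lipschitz on each $\mathcal C\cap\overline Z$. So $\Psi$ maps null subsets of $\mathcal C$ to null sets. It also maps $\{\Psi'=0\}$ to a null set. Therefore $\Psi(\mathcal C)$ is null, and the jumps account for the whole increase of $\Psi$. Integration by parts in (2.2) gives $S(x,y)=\int w\,d\Psi$, which is (3.1). □

**Remark 3.2.** *Ordinary transversal basis changes are switching times. Suppose that, for some $i$ and $a>0$, we have $u_i\ge a$ just before $t_0$ and $v_i(t)\ge a(t-t_0)$ just after $t_0$. Integrating (3.2) over $[t_0-\delta,t_0]$ shows that $\Psi$ jumps by at least $a^2/2$ at $t_0$. The roles of $u$ and $v$, or of the two sides, may be exchanged.*

We also need the value of the instantaneous linear program,

$$\psi(\kappa,\varrho)=\min\{\kappa\cdot\xi:G\xi\ge\varrho,\ \xi\ge0\}=\max\{\varrho\cdot\eta:v[\kappa,\eta]\ge0\},\qquad(\kappa,\varrho)\in Q\times R.$$

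For a.e. $t$, the vectors $x(t)$ and $y(t)$ solve these programs at $(q(t),r(t))$.

**Lemma 3.3.** *The function $\psi$ is Lipschitz on bounded sets, and*

$$\psi(q(t),r(t_0))-\psi(q(t_0),r(t_0))=\int_{t_0}^t(b'\cdot y-\Phi)+O(|t-t_0|^2).$$

*Proof.* We first show that

$$|\psi(\kappa_1,\varrho_1)-\psi(\kappa_2,\varrho_1)-\psi(\kappa_1,\varrho_2)+\psi(\kappa_2,\varrho_2)|\le C|\kappa_1-\kappa_2||\varrho_1-\varrho_2|.\tag{3.3}$$

Each basis of $(G,-I)$ is dual feasible on a closed subinterval of the segment $[\kappa_1,\kappa_2]$ and primal feasible on a closed subinterval of $[\varrho_1,\varrho_2]$. Subdivide both segments at the endpoints of these subintervals. On each resulting rectangle one basis is optimal, so $\psi$ coincides with one of finitely many bilinear forms. Summing over the rectangles gives (3.3). Lipschitz continuity follows because $\psi(0,\cdot)=\psi(\cdot,0)=0$.

For a.e. $t$ we have $\psi(q(t+\delta),r(t))-\psi(q(t),r(t))\le x(t)\cdot(q(t+\delta)-q(t))$. Replace $r(t)$ by $r(t_0)$ using (3.3), divide by $\delta$, and let $\delta\to0$ from both sides. The derivative of $\psi(q(t),r(t_0))$ is thus $x\cdot q'+O(|t-t_0|)$ a.e. Finally, $x\cdot q'=b'\cdot y-\Phi$. □

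## 4 Near-Optimal Sequences

From now on fix $y\in\mathcal Y$ and write $q=q_y$ and $v=v_y$. There are $\delta>0$ and polynomials $y^\circ$ and $\eta^\circ\ge0$ such that

$$v_{y^\circ}\ge\delta\mathbf 1,\qquad q-G^\top\eta^\circ\ge2\delta\mathbf 1\qquad\text{on }[0,1].\tag{4.1}$$

To obtain $y^\circ$, take a feasible dual polynomial for a slightly lowered cost rate and add a small positive constant. To obtain $\eta^\circ$, choose $\eta_j\ge0$ with $G^\top\eta_j\le q(j/k)-3\delta\mathbf 1$ for $j=0,\dots,k$, and take the Bernstein polynomial with these coefficients for large $k$.

**Definition 4.1 (Relaxed Policies).** *A $\theta$-relaxed policy is a pair $\hat u=(\hat x,\hat s)$ of finite nonnegative vector measures on $[0,1]$ such that, with $\hat r(t)=b(t)-H\hat x([0,t])$,*

$$\int P\,d\hat s=G\int P\,d\hat x-\int P\hat r\,dt$$

*for all scalar polynomials $P$ of degree at most $\theta$. Its cost is $\int c\cdot d\hat x$.*

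For continuous $\kappa$ and polynomial $\eta$ of degree at most $\theta$, a relaxed policy satisfies

$$\int v[\kappa,\eta]\cdot d\hat u=\int\kappa\cdot d\hat x-\int\eta\cdot\hat r\,dt.\tag{4.2}$$

If $\kappa=q_\eta$, the right side equals $\int c\cdot d\hat x-\int b\cdot\eta$. Taking $\eta=y^\circ$ shows that relaxed policies of bounded cost have bounded total mass, and hence bounded $\hat r$.

We construct two types of sequences, indexed by $\theta$. Each consists of $\theta$-relaxed policies $\hat u$ and nonnegative polynomials $\tilde u=(\tilde x,\tilde s)$ of degree at most $\theta+1$. Put $\tilde r=G\tilde x-\tilde s$. Along a subsequence, both types will have the following properties.

**(A1)** For every interval $I$ we have $|\hat x(I)|+\int_I|\tilde x|\le C(|I|+1/\theta)$. There is $x\in\mathcal X$ such that $\hat x([0,t])$ and $\int_0^t\tilde x$ converge uniformly to $\int_0^tx$.

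**(A2)** The residual $e=\tilde r-r_{\tilde x}$ satisfies $\|e\|_2=O(\theta^{-2})$, and therefore $\|e\|_\infty=O(1/\theta)$.

**(A3)** $\int_0^1v\cdot\tilde u=O(\theta^{-2})$.

### 4.1 Polynomial Policies

A sequence of *type I* arises from policies $\tilde x$ that are feasible in $\mathrm{CLP}_\theta$ and have cost $\mathrm{opt}+O(\theta^{-2})$. We put $\tilde u=u_{\tilde x}$ and $d\hat u=\tilde u\,dt$. Then $e=0$, and (A3) follows from (2.1). By (4.1),

$$2\delta\,\mathbf 1\cdot\tilde x\le v[q,\eta^\circ]\cdot\tilde u=v\cdot\tilde u+(y-\eta^\circ)\cdot\tilde r\le v\cdot\tilde u+C.\tag{4.3}$$

This gives the bound in (A1). A subsequence of the measures $\hat x$ then converges weakly to a measure with bounded density $x$, and the distribution functions converge uniformly. Testing with nonnegative polynomials shows that $x$ is feasible. Its cost is opt, so (A1) holds.

Applied to optimal policies, (4.3) shows that $\mathcal X$ is bounded in $L^\infty$. By symmetry so is $\mathcal Y$. Together with (3.1), this gives $S_P,S_D\in[0,\infty)$.

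### 4.2 Smoothed Relaxed Policies

Problem $\mathrm{CLP}^*_\theta$ has a finite value and the Slater point $y^\circ$. By Lagrange duality there is a nonnegative vector measure $\hat u$ with

$$\sup\mathrm{CLP}^*_\theta=\sup_{\deg\eta\le\theta}\Big(\int b\cdot\eta+\int v_\eta\cdot d\hat u\Big).$$

The expression in parentheses is affine in $\eta$ and bounded above, so it is constant. This means that $\hat u$ is a $\theta$-relaxed policy of cost $\sup\mathrm{CLP}^*_\theta$.

We smooth $\hat u$ with a Jackson kernel on the sphere, in the spirit of the polynomial kernel method [6]. Write $t(\varphi)=\frac12(1-\cos\varphi)$ and $N=\lfloor\theta/12\rfloor$. Let $\chi$ and $\vartheta$ be independent random angles in $[0,\pi]$, where $\chi$ is uniform and $\vartheta$ has density proportional to

$$\Big(\frac{\sin(N\vartheta/2)}{\sin(\vartheta/2)}\Big)^6\sin\vartheta .$$

For $t=t(\varphi)$ define

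$$Kf(t)=\mathbb Ef(t^*),\qquad t^*=\tfrac12(1-\cos\varphi\cos\vartheta+\sin\varphi\sin\vartheta\cos\chi).$$

Let $L_j$ be the Legendre polynomials, and let $\ell_j(t)=\sqrt{2j+1}\,L_j(2t-1)$. The Legendre product formula gives $K\ell_j=m_j\ell_j$ with $m_j=\mathbb EL_j(\cos\vartheta)$, and $m_j=0$ for $j>3N-3$. Thus $K$ has a symmetric nonnegative polynomial kernel with unit integral in each variable. In particular, $K$ acts on measures. A sequence of *type II* consists of the measures $\hat u$ above and the polynomials $\tilde u=K\hat u$.

By dominated convergence, $\theta\vartheta$ converges in law, together with its second moment, to the length of a planar random vector with density proportional to $(\sin(|z|/24)/|z|)^6$. Let $\zeta$ be the first coordinate of that vector. It is symmetric and satisfies $\mathbb P(|\zeta|>\tau)=O(\tau^{-4})$. Its density has spectrum in $[-\frac14,\frac14]$, because on every line the planar density is an integrable entire function of exponential type $\frac14$. With $\varepsilon=\frac12\mathbb E(1-\cos\vartheta)$ we have

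$$\theta^2\varepsilon\to\tfrac12\mathbb E\zeta^2,\qquad \frac{\theta(t^*-t)}{\sqrt{w(t)}}\to\zeta\ \text{ in law, locally uniformly in }t\in(0,1).\tag{4.4}$$

Moreover, $|t^*-t|\le\vartheta$. Hence every nonnegative measure $\nu$ satisfies

$$\nu(I)\le2\int_{I'}K\nu,\tag{4.5}$$

where $I'$ is the $C/\theta$-neighborhood of the interval $I$.

**Lemma 4.2.** *Let $Vf(t)=\int_0^tf$ and $W=(KV-VK)/\varepsilon$. The operators $W$ are symmetric and uniformly bounded on $L^2[0,1]$, and they converge strongly to multiplication by $w'$. For each fixed polynomial $f$ we have $(Kf-f)/\varepsilon\to(wf')'$ uniformly.*

*Proof.* Since $\mathbb E\vartheta^4=o(\varepsilon)$, we have $(1-m_j)/\varepsilon\to j(j+1)$. The last claim follows from $(w\ell_j')'=-j(j+1)\ell_j$.

Put $a_j=\frac12((2j+1)(2j+3))^{-1/2}$. Then $V\ell_0=\frac12\ell_0+a_0\ell_1$ and $V\ell_j=a_j\ell_{j+1}-a_{j-1}\ell_{j-1}$ for $j\ge1$. The only nonzero entries of $W$ are therefore

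$$W_{j,j+1}=W_{j+1,j}=a_j(m_{j+1}-m_j)/\varepsilon .$$

The Christoffel–Darboux identity $(j+1)(L_j-L_{j+1})(s)=(1-s)\sum_{i\le j}(2i+1)L_i(s)$ implies $|m_{j+1}-m_j|\le2(j+1)\varepsilon$. So the entries are uniformly bounded. They converge to $-2(j+1)a_j$, which are the entries of multiplication by $1-2t$. □

**Proposition 4.3.** *Every subsequence of a type II sequence has a further subsequence that satisfies (A1)–(A3) and*

$$\theta^2\Big(\Delta^*_\theta+\int_0^1v\cdot\tilde u\Big)\to\tfrac12\mathbb E\zeta^2\;S(x,y).\tag{4.6}$$

*Proof.* Let $\Pi$ be the Legendre projection onto polynomials of degree at most $\theta/4$, and put $\Gamma=\int v\cdot\tilde u=\int Kv\cdot d\hat u$. Definition 4.1 gives $\tilde r=K\hat r$. Together with (2.1), this yields

$$e=Kb-b-\varepsilon HW\Pi\hat x,\qquad \Delta^*_\theta+\Gamma=\int(Kc-c)\cdot d\hat x-\int y\cdot e .\tag{4.7}$$

Since $\Delta^*_\theta\ge0$, we obtain $\theta^2\Gamma\le C(1+\|\Pi\hat x\|_2)$.

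Now let $P\ge0$ be a polynomial of degree at most $\theta/2$. Since $Kq\to q$ uniformly, (4.1) and (4.2) give

$$
\delta\int P\,\mathbf 1\cdot d\hat x\le\int P\,v[Kq,\eta^\circ]\cdot d\hat u
=\int P\,Kv\cdot d\hat u+\int P\,(Ky-\eta^\circ)\cdot\hat r
\le C(1+\theta^2\Gamma)\int P,\tag{4.8}
$$

where the last step uses $Kv\ge0$ and the Nikolskii inequality. Apply this to squares of polynomials of degree at most $\theta/4$. The Cauchy–Schwarz inequality and the bounded mass of $\hat x$ give $\|\Pi\hat x\|_2^2\le C(1+\theta^2\Gamma)$. Combining the two estimates shows that $\|\Pi\hat x\|_2$ and $\theta^2\Gamma$ are bounded. This proves (A2), (A3) and $\Delta^*_\theta=O(\theta^{-2})$.

Taking the kernel of $K$ as $P$ in (4.8) gives $\|\tilde x\|_\infty\le C$. With (4.5) this proves the bound in (A1). As in Section 4.1, a subsequence of $\hat x$ converges to some $x\in\mathcal X$. The polynomials $\tilde x=K\hat x$ have the same weak limit, and $\Pi\hat x\to x$ weakly in $L^2$. By Lemma 4.2 and (4.7),

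$$\frac{\Delta^*_\theta+\Gamma}{\varepsilon}\to\int_0^1\big[(wc')'\cdot x-(wb')'\cdot y+w'\,y\cdot Hx\big]=S(x,y).$$

Now (4.6) follows from (4.4). □

## 5 Behavior near a Switching Time

Consider a sequence of either type satisfying (A1)–(A3). Let $t_0=t(\varphi_0)$ be a switching time of $(x,y)$. The function $\Phi$ has one-sided essential limits $\Phi_\pm$ there, and the jump is $\mu=\Phi_+-\Phi_-$. Put

$$h=\sqrt{w(t_0)}/\theta,\qquad q_0=q(t_0),\qquad r_0=r_x(t_0),\qquad b_0'=b'(t_0),\qquad c_0'=c'(t_0),\qquad\psi_0=\psi(q_0,r_0).$$

In this section time is measured from $t_0$. The first step replaces the possibly irregular function $v$ by an affine function on each side of the switching time.

**Lemma 5.1 (Affine Replacement).** *There are a constant $\lambda>0$, radii $\rho\to0$ with $\theta\rho\to\infty$, and bounded nonnegative vectors $\alpha_\pm,\beta_\pm$ depending on $\theta$, with the following properties. Here $I_+=[0,\rho]$ and $I_-=[-\rho,0]$.*

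*(i)* $\displaystyle\int_{I_\pm}v\cdot\tilde u\ge(1-o(1))\int_{I_\pm}(\beta_\pm+|t|\alpha_\pm)\cdot\tilde u-o(\theta^{-2})$.

*(ii) For $s\ge1/\theta$ we have $\int_{|t|\le s}\alpha_\pm\cdot\tilde u\le Cs$ and $\int_{|t|\le s}\beta_\pm\cdot\tilde u\le Cs^2$.*

*(iii) There are bounded vectors $D,\kappa,\nu$ such that*

$$\beta_+-\beta_-=v[0,D],\qquad\alpha_++\alpha_--(\beta_++\beta_-)/\lambda=v[\kappa,\nu],$$

$$\kappa=H^\top D+o(1),\qquad\nu\cdot r_0=D\cdot b_0'-\mu+o(1).$$

*Proof.* Let

$$\gamma=\rho+\|\tilde r-r_x\|_\infty+\max_\pm\operatorname*{ess\,sup}_{I_\pm}|\Phi-\Phi_\pm| .$$

By (A1) and (A2), we can let $\theta\rho\to\infty$ so slowly that $\gamma\rho^2=o(\theta^{-2})$.

Put $f(t)=\psi(q(t),r_0)-\psi_0$. Let $y_\pm$ and $f_\pm$ be the averages of $y$ and $f$ on $I_\pm$, and define $\kappa_\pm=(q(\pm\rho)-q_0)/\rho$ and $\sigma_\pm=f(\pm\rho)/\rho$. By Lemma 3.3,

$$\kappa_\pm=\pm(c_0'+H^\top y_\pm)+O(\rho),\qquad\sigma_\pm=\pm(b_0'\cdot y_\pm-\Phi_\pm)+O(\gamma).\tag{5.1}$$

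The function $p(t)=\int_0^t(y-y_\pm)$ vanishes at both ends of $I_\pm$. On $I_\pm$ we have

$$q(t)=q_0+|t|\kappa_\pm+H^\top p(t)+O(\rho^2),\qquad f(t)=|t|\sigma_\pm+b_0'\cdot p(t)+O(\gamma\rho).$$

By (A2), $\int_{I_\pm}|e|=o(\theta^{-2})$. Integration by parts therefore gives

$$\int_{I_\pm}(p\cdot H\tilde x-p'\cdot\tilde r)=\int_{I_\pm}p\cdot b'+o(\theta^{-2})=\int_{I_\pm}(f_\pm-|t|\sigma_\pm)+o(\theta^{-2}).$$

Since $v\cdot\tilde u=q\cdot\tilde x-y\cdot\tilde r$ and $\int_{I_\pm}|\tilde x|=O(\rho)$, we conclude that

$$\int_{I_\pm}v\cdot\tilde u=\int_{I_\pm}\Big[(q_0\cdot\tilde x-y_\pm\cdot\tilde r+f_\pm)+|t|(\kappa_\pm\cdot\tilde x-\sigma_\pm)\Big]+o(\theta^{-2}).\tag{5.2}$$

We now compare the two terms in parentheses with nonnegative combinations of the components of $\tilde u$. Averaging the inequality $y(t)\cdot r_0\le\psi_0+f(t)$ shows that $y_\pm\cdot r_0-f_\pm\le\psi_0$. Hence the system

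$$v[q_0,\eta]\ge0,\qquad\eta\cdot r_0\ge y_\pm\cdot r_0-f_\pm$$

is consistent, and $y_\pm$ violates it by $O(\rho)$. Hoffman's theorem [8] bounds the distance to the solution set of a consistent linear system by a multiple of the violation, with a factor depending only on the coefficient matrix. So there is a solution $\eta_\pm=y_\pm+O(\rho)$. Put $\beta_\pm=v[q_0,\eta_\pm]$. On $I_\pm$ we have $\tilde r=r_0+O(\gamma)$, and therefore

$$\beta_\pm\cdot\tilde u=q_0\cdot\tilde x-\eta_\pm\cdot\tilde r\le q_0\cdot\tilde x-y_\pm\cdot\tilde r+f_\pm+O(\gamma\rho).\tag{5.3}$$

Also, $y\cdot r_x=\psi(q,r_x)$ a.e. implies $\eta_\pm\cdot r_0=\psi_0+O(\rho)$.

The polyhedral function $\psi(q_0+\cdot,r_0)-\psi_0$ is positively homogeneous near the origin. Thus $\psi(q_0+\lambda\kappa_\pm,r_0)=\psi_0+\lambda\sigma_\pm$ for a small fixed $\lambda>0$. Let $\eta^1_\pm$ be a basic dual solution attaining this value, and put $\alpha_\pm=v[q_0+\lambda\kappa_\pm,\eta_\pm^1]/\lambda$. On $I_\pm$,

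$$\alpha_\pm\cdot\tilde u=\kappa_\pm\cdot\tilde x-\sigma_\pm+\beta_\pm\cdot\tilde u/\lambda+O(\gamma).\tag{5.4}$$

Substituting (5.3) and (5.4) into (5.2) proves (i), with the factor $1-\rho/\lambda$. Assertion (iii) follows from (5.1) with

$$D=\eta_+-\eta_-,\qquad\kappa=\kappa_++\kappa_-,\qquad\nu=\sum_\pm(\eta^1_\pm-\eta_\pm)/\lambda .$$

The first bound in (ii) follows from (A1) and the boundedness of $\tilde r$. For the second, write

$$\beta_\pm\cdot\tilde u=\big(q_0\cdot\tilde x-\psi(q_0,\tilde r)\big)+n_\pm,\qquad n_\pm=\psi(q_0,\tilde r)-\eta_\pm\cdot\tilde r .$$

Both terms are nonnegative at all times. The first is at most $v\cdot\tilde u+C|t|(1+|\tilde x|)$, because $y\cdot\tilde r\le\psi(q,\tilde r)$. The second satisfies $|n_\pm(t)-n_\pm(s)|\le C(|t-s|+1/\theta)$ by (A1) and (A2). By (i) and (A3), it is $O(1/\theta)$ at some point with $|t|\le1/\theta$. Hence $n_\pm(t)\le C(|t|+1/\theta)$, and integration gives (ii). □

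We next pass to the variable $\tau=\theta(\varphi-\varphi_0)$, in which the time since $t_0$ is $h\tau+O(\tau^2/\theta^2)$. Consider the images of the measures $h^{-1}\alpha_\pm\cdot\hat u$ and $h^{-2}\beta_\pm\cdot\hat u$ on the $\tau$-axis. By Lemma 5.1(ii), together with (4.5) for type II, their masses on $[-s,s]$ are $O(s)$ and $O(s^2)$, respectively, for $s\ge1$. Along a subsequence they converge vaguely to nonnegative measures $A_\pm$ and $B_\pm$ with the same growth bounds. For a function $\Lambda$ with $\Lambda\ge\tau_+$ and $0\le\Lambda'\le1$, define

$$J(\Lambda)=\int\Lambda\,dA_++\int\Lambda'\,dB_++\int(\Lambda-\tau)\,dA_-+\int(1-\Lambda')\,dB_-\ \ge0 .$$

**Proposition 5.2 (Scalar Limit).**

*(i) For type I, the measures $A_\pm$ and $B_\pm$ have spectrum in $[-1,1]$.*

*(ii) The identity*

$$\int g\,d(A_++A_-)+\int g'\,d(B_+-B_-)=\mu\int g\,d\tau\tag{5.5}$$

*holds for all Schwartz functions $g$ for type I, and for those with spectrum in $[-1,1]$ for type II.*

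*(iii) Let $\Lambda(\tau)=\tau_+$ for type I and $\Lambda(\tau)=\mathbb E(\tau+\zeta)_+$ for type II. Then*

$$\liminf\ h^{-2}\int_{-\rho}^{\rho}v\cdot\tilde u\ \ge J(\Lambda).$$

*Proof.* (i) As functions of $\tau\in\mathbb R$, the expressions $\alpha_\pm\cdot\tilde u$ and $h^{-1}\beta_\pm\cdot\tilde u$ are trigonometric polynomials with frequencies of modulus at most $1+1/\theta$. For a small fixed $a>0$, the derivative $dt/d\tau$ is comparable to $h$ on $|\tau|\le a\theta$, so the growth bounds above apply there. Elsewhere these functions are $O(\theta^3)=O(|\tau|^3)$ by the Nikolskii inequality. They therefore converge to $A_\pm$ and $B_\pm$ as tempered distributions.

(ii) For type II, define $P$ as a function of the angle $\varphi$ by

$$P=\sum_{j\in\mathbb Z}\sum_\pm g\big(\theta(\pm\varphi+2\pi j-\varphi_0)\big).$$

By Poisson summation this is an even trigonometric polynomial of degree at most $\theta$, hence a polynomial of degree at most $\theta$ in $t$. Write $P'=dP/dt$. Then $P\to g$ and $hP'\to g'$ locally uniformly in $\tau$. For every $k$ we also have $|P|+h|P'|\le C_k(1+|\tau|)^{-k}$ on the whole time interval. Near its endpoints, the bound on $P'$ follows from the bound on $P$ by the Markov inequality.

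For type I, it suffices by density to treat compactly supported $g$. We then take $P=g(\tau)$, since (4.2) holds without a degree restriction.

In both cases the vector $F=h^{-1}(H\int P\,d\hat x-\int Pb'\,dt)$ is bounded by (A1). Equation (4.2) and Lemma 5.1(iii) give

$$h^{-1}\int P\,(\alpha_++\alpha_-)\cdot d\hat u=h^{-1}\Big(\kappa\cdot\int P\,d\hat x-\nu\cdot\int P\hat r\,dt\Big)+O(h)=D\cdot F+\mu\int g+o(1).$$

Integration by parts gives

$$h^{-2}\int hP'\,(\beta_+-\beta_-)\cdot d\hat u=-h^{-1}D\cdot\int P'\hat r\,dt=-D\cdot F+o(1).$$

Adding the two equations and passing to the limit proves (5.5).

(iii) For type I, read $K$ as the identity and $\zeta$ as $0$. Let $f$ be continuous with compact support in $(0,\infty)$ and $0\le f\le1$. Since $\rho/h\to\infty$, for large $\theta$ we have

$$h^{-2}\int_{I_+}\beta_+\cdot\tilde u\ge h^{-2}\int K[f(\cdot/h)]\,\beta_+\cdot d\hat u .$$

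By (4.4), the nonnegative function $K[f(\cdot/h)]$ converges locally uniformly in $\tau$ to $\mathbb Ef(\tau+\zeta)$. Taking the lower limit and then letting $f$ increase to the indicator of $(0,\infty)$ gives the lower bound $\int\Lambda'\,dB_+$. The other three terms in Lemma 5.1(i) are treated in the same way, with $f$ increasing to $\tau_+$, to $(-\tau)_+$ and to the indicator of $(-\infty,0)$. □

## 6 Error Bounds

### 6.1 The Lower Bound

We use a standard Poisson summation argument from the theory of extremal majorants [9, 13].

**Lemma 6.1.** *If $g\ge0$ is integrable and $\hat g(\omega)=a/\omega^2$ for $|\omega|>1$, then $\int g\ge\max\{a\pi^2/6,\,-a\pi^2/3\}$.*

*Proof.* By continuity, the formula for $\hat g$ also holds at $\pm1$. The nonnegative function $2\pi\sum_jg(\tau+2\pi j)$ therefore agrees a.e. with the continuous function $\int g+2a\sum_{j\ge1}j^{-2}\cos j\tau$. Evaluate the latter at $\pi$ and at $0$. □

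**Proposition 6.2.** $\liminf\theta^2\Delta_\theta\ge\frac{\pi^2}6S_P$.

*Proof.* We may assume that the lower limit is finite. Take a type I sequence whose excess costs, multiplied by $\theta^2$, converge to it. Let $x\in\mathcal X$ be its limit. Properties (A1)–(A3) then hold for every $y\in\mathcal Y$. Fix $y$ and a switching time $t_0$ of $(x,y)$ with jump $\mu$.

By Proposition 5.2(i), the measures $A_\pm$ and $B_\pm$ have smooth densities, which we denote by the same letters. By (A3), $J(\tau_+)<\infty$. Hence

$$M_+(\tau)=B_+(\tau)+\int_\tau^\infty A_+,\qquad M_-(\tau)=B_-(\tau)+\int_{-\infty}^\tau A_-$$

are finite, nonnegative, and have spectrum in $[-1,1]$. Equation (5.5) says that $(M_--M_+)'=\mu$, so $M_--M_+=\mu(\tau-\tau_0)$ for some $\tau_0$. By Fubini's theorem,

$$J(\tau_+)=\int_0^\infty M_++\int_{-\infty}^0M_-\ge\int_{\mathbb R}\min\{M_+,M_-\}=\int_{\mathbb R}\big(M_--\mu(\tau-\tau_0)_+\big).$$

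After translation by $\tau_0$, the last integrand has Fourier transform $\mu/\omega^2$ for $|\omega|>1$. Lemma 6.1 gives $J(\tau_+)\ge\mu\pi^2/6$.

By (2.1), the excess cost of $\tilde x$ is the integral of the nonnegative function $v\cdot\tilde u$. The windows around any finite set of switching times are eventually disjoint. Passing to successive subsequences, adding the contributions from Proposition 5.2(iii), and then exhausting all switching times, we obtain

$$\liminf\theta^2\Delta_\theta\ge\frac{\pi^2}6\sum_jw(t_j)\mu_j=\frac{\pi^2}6S(x,y).$$

Taking the supremum over $y\in\mathcal Y$ completes the proof. □

### 6.2 The Upper Bound

Here we use Vaaler's function

$$U(s)=\Big(\frac{\sin\pi s}{\pi}\Big)^2\Big(\frac2s+\sum_{j\in\mathbb Z}\frac{\operatorname{sgn}j}{(s-j)^2}\Big).$$

It is odd and satisfies $|U|\le1$ on $\mathbb R$. Moreover, $\frac12\int U'(s)e^{-2\pi i\omega s}ds$ equals $\pi\omega(1-|\omega|)\cot\pi\omega+|\omega|$ for $0<|\omega|<1$ and vanishes for $|\omega|\ge1$; see [13, Lemma 5 and Theorem 6]. Euler–Maclaurin summation gives $U(s)-\operatorname{sgn}s=O(|s|^{-3})$. Put

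$$\Lambda_1(\tau)=\frac12\int_{-\infty}^\tau\big(1+U(s/2\pi)\big)\,ds .$$

Then $\Lambda_1\ge\tau_+$, $0\le\Lambda_1'\le1$, and $\Lambda_1$ has spectrum in $[-1,1]$. The Fourier transform of $\Lambda_1''$ is $1-\pi^2\omega^2/3+O(|\omega|^3)$ near $0$. Therefore $\int(\Lambda_1-\tau_+)=\pi^2/3$.

**Proposition 6.3.** $\limsup\theta^2\Delta^*_\theta\le\frac{\pi^2}3S_D$.

*Proof.* Fix $y\in\mathcal Y$. Take a type II subsequence that attains the upper limit and satisfies the conclusions of Proposition 4.3, with limit $x\in\mathcal X$. Consider a switching time with jump $\mu$, and let $\Lambda(\tau)=\mathbb E(\tau+\zeta)_+$. Note that $\int(\Lambda-\tau_+)=\frac12\mathbb E\zeta^2$.

For $a>1$ put $\Lambda_a(\tau)=a\Lambda_1(\tau/a)$ and $g=\Lambda-\Lambda_a$. The spectrum of $g$ is a compact subset of $(-1,1)$, and $g=O(\tau^{-2})$ and $g'=O(|\tau|^{-3})$. Apply (5.5) to $g(\tau)k(\delta\tau)$, where $k$ is a Schwartz function with compact spectrum and $k(0)=1$, and let $\delta\downarrow0$. The growth bounds on $A_\pm$ and $B_\pm$ justify dominated convergence, so (5.5) holds for $g$ itself. Hence

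$$J(\Lambda)=J(\Lambda_a)+\mu\int g\ \ge\ \mu\Big(\tfrac12\mathbb E\zeta^2-a^2\frac{\pi^2}3\Big).$$

Let $a\downarrow1$, and sum over the switching times as in Proposition 6.2. This gives

$$\limsup\ \theta^2\int_0^1v\cdot\tilde u\ \ge\Big(\tfrac12\mathbb E\zeta^2-\frac{\pi^2}3\Big)S(x,y).$$

Since $\theta^2\Delta^*_\theta$ converges along our subsequence, we can subtract this inequality from (4.6). The variance of $\zeta$ cancels, and we find

$$\limsup\theta^2\Delta^*_\theta\le\frac{\pi^2}3S(x,y)\le\frac{\pi^2}3\sup_{x\in\mathcal X}S(x,y).$$

It remains to take the infimum over $y\in\mathcal Y$. □

Propositions 6.2 and 6.3, together with the symmetry noted in Section 2, prove Theorem 2.1.

### 6.3 Piecewise Polynomial Decision Rules

**Theorem 6.4.** *Assume (C1')–(C3') and fix breakpoints $0=s_0<\dots<s_k=1$. Theorem 2.1 and Corollary 2.2 hold for policies that are polynomials of degree at most $\theta$ on each subinterval, provided that $w$ is replaced by the function equal to $(t-s_{l-1})(s_l-t)$ on $[s_{l-1},s_l]$.*

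*Proof.* The new $w$ is Lipschitz and vanishes at $0$ and $1$, so (3.1) remains valid. In Section 4, use piecewise polynomial test functions and measures on the disjoint union of the closed subintervals. Let $K$ and $\Pi$ act on each subinterval after an affine change of variable. Since $K$ preserves constants and integrals on each subinterval, $KV-VK$ is block diagonal. Lemma 4.2 and (4.4) then hold on each block with the new $w$. Switching times at breakpoints have weight zero. Every other switching time is interior to a subinterval, and Section 5 applies on that subinterval. Sections 6.1 and 6.2 are unchanged. □

In particular, for instances with unique primal and dual solutions, fixed breakpoints give a gap of $o(\theta^{-2})$ if and only if they include every switching time.

## 7 Examples

### 7.1 Both Constants Are Attained

Example 1.1 satisfies (C1')–(C3'). Its unique optimal solutions are $x=(t-\frac12)_+$ and the indicator $y$ of $(\frac12,1]$. Thus $\Phi=y$ and $S_P=S_D=\frac14$. In view of Theorem 2.1, we only need to bound $\Delta_\theta$ from above and $\Delta_\theta^*$ from below.

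Let $T_N$ be the Chebyshev polynomial of even degree $N=2\lfloor\theta/4\rfloor$, and put

$$p(s)=\frac2\pi\int_0^\infty\frac{s^2T_N(i\sigma)^2+\sigma^2T_N(s)^2}{(s^2+\sigma^2)\,T_N(i\sigma)^2}\,d\sigma=|s|+\frac2\pi\int_0^\infty\frac{\sigma^2\,T_N(s)^2}{(s^2+\sigma^2)\,T_N(i\sigma)^2}\,d\sigma .$$

The first numerator vanishes at $s=\pm i\sigma$, so $p$ is a polynomial of degree at most $2N-2$. The second expression shows that $p(s)\ge|s|$. Substitute $s=a/N$ and $\sigma=z/N$. The bound $|T_N(iz/N)|\ge1+z^2/2$ permits dominated convergence, and

$$N^2\int_{-1}^1(p(s)-|s|)\,ds\to\frac2\pi\int_0^\infty\!\!\int_{\mathbb R}\frac{z^2\cos^2a}{(a^2+z^2)\cosh^2z}\,da\,dz=\int_0^\infty\frac{4z}{e^{2z}+1}\,dz=\frac{\pi^2}{12}.$$

The policy $(s+p(s))/4$ with $s=2t-1$ is feasible, and its excess cost is $\frac18\int_{-1}^1(p-|s|)$. Hence $\theta^2\Delta_\theta\to\pi^2/24$.

For the dual, let $y_\theta$ be optimal in $\mathrm{CLP}^*_\theta$. The functions $\tau\mapsto y_\theta(t(\frac\pi2+\frac\tau\theta))$ take values in $[0,1]$ and have spectrum in $[-1,1]$. By Bernstein's inequality, every subsequence has a further subsequence converging locally uniformly to a function $f$ with the same two properties. Along it, Fatou's lemma gives

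$$\liminf4\theta^2\Delta^*_\theta\ge\int_{\mathbb R}(\tau_+-\tau f(\tau))\,d\tau .$$

The integrand is nonnegative and has Fourier transform $-1/\omega^2$ for $|\omega|>1$. By Lemma 6.1 the integral is at least $\pi^2/3$. Hence $\theta^2\Delta^*_\theta\to\pi^2/12$.

The ratio in Corollary 2.2 thus tends to $\frac13$ for Example 1.1. It tends to $\frac23$ for the dual of that example, written as an instance of CLP. The direct sum of the two instances, with costs weighted by $a$ and $1-a$ for $0<a<1$, has limiting ratio $(2-a)/3$. Every number in $[\frac13,\frac23]$ therefore occurs.

### 7.2 An Instance with Several Dual Solutions

Consider the problem of minimizing $\int_0^1x_2\,dt$ subject to $x\ge0$ and

$$x_1(t)\ge t-\tfrac12,\qquad x_2(t)-\int_0^tx_1\ge-\tfrac12\big(t-\tfrac12\big)^2,\qquad-x_1(t)\ge-1 .$$

Here $R=\{r:r_3\le0,\ r_1+r_3\le0\}$ and $Q=\mathbb R\times\mathbb R_+$, and (C1')–(C3') hold. The optimal value is $0$. If $x_2=0$, then $\int_0^1x_1\le\frac18$, which forces $x_1=(t-\frac12)_+$. So the primal solution is unique.

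The dual policy $y=0$ is optimal, and hence $\Delta^*_\theta=0$ for all $\theta$. A second optimal dual policy equals $0$ for $t<\frac12$ and $(1-t,1,0)$ for $t>\frac12$. For this policy $\Phi=y_1$, which jumps by $\frac12$ at $t=\frac12$. Thus $S_P\ge\frac18$, and Theorem 2.1 gives $\liminf\theta^2\Delta_\theta\ge\pi^2/48$. The gap has exact order $\theta^{-2}$ and consists entirely of primal error. The hypothesis $S_P=S_D$ in Corollary 2.2 therefore cannot be omitted.
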